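# On the Iteration Complexity of Min-Max Optimization Over Large Data Sets

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\xi_1,\dots,\xi_N$, $N\ge2$, be a data set with empirical distribution $P_b=(\frac1N)$. Write $l_n(\theta)$ for the loss of the parameters $\theta\in\mathbb R^d$ on $\xi_n$, and $l(\theta)\in\mathbb R^N$ for the vector of all losses. We study the problem of finding $R^*=\min_\theta R(\theta)$, where

$$R(\theta)=\max_{p\in\mathcal P}\langle p,l(\theta)\rangle,\qquad \mathcal P=\Big\{p\ge0\ \Big|\ \sum_n p_n=1,\ \ \frac1N\sum_n\phi(Np_n)\le\rho\Big\}.\tag{1}$$

Here $\rho>0$, and $\phi$ is closed, convex and finite on $(0,\infty)$, with $\phi\ge\phi(1)=0$. The main examples are the $\chi^2$-divergence, $\phi(u)=(u-1)^2$, and the KL-divergence, $\phi(u)=u\log u-u+1$.

Ghosh, Squillante and Wollega [5] solve (1) by stepping along a reweighted gradient, with weights computed from the losses on a growing subsample. For smooth, strongly convex losses, their Proposition 4 states that $R$ is smooth, and their Theorem 5 states a linear rate under geometric growth of the subsample. However, $R$ need not be differentiable. The two losses $\frac c2\theta^2\pm G\theta$ and a $\chi^2$-constraint with $\rho\le1$ give $R(\theta)=\frac c2\theta^2+\sqrt\rho\,G|\theta|$. We therefore ask what the best possible rate is for any method of this kind.

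In one *iteration*, a method picks $\theta$ and observes $l(\theta)$. It then picks any $p\in\mathbb R^N$ and observes $\sum_np_n\nabla l_n(\theta)$. This covers every choice of batches, radii, step sizes and momentum. Computation between iterations is exact and is not charged. We assume, with known positive constants and $\kappa=L/c$:

- **(a)** Each $l_n$ is $c$-strongly convex and has an $L$-Lipschitz gradient.
- **(b)** $\|\nabla l_n(\theta)-\frac1N\sum_m\nabla l_m(\theta)\|\le G$ for all $n$ and $\theta$.
- **(c)** The starting point satisfies $R(\theta_0)-R^*\le\Delta$.

Assumption (b) holds, for example, for Lipschitz losses with a common ridge penalty.

On large data sets, the best worst-case rate turns out to be of order $t^{-3}$. For $\chi^2$ with $\rho\le1$, the number of iterations that deterministic methods need to reach optimality gap $\epsilon$, in the worst case over $d$, is

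$$\Theta\Big(\sqrt\kappa\,\log\frac\Delta\epsilon+\Big(\frac{\rho G^2}{c\,\epsilon}\Big)^{1/3}\Big),\tag{2}$$

provided that $\kappa\ge2$, $\Delta\ge\max\{2\epsilon,\rho G^2/c\}$ and $N\ge8(\rho G^2/(c\epsilon))^{1/3}+16$. For every other fixed $\phi$ and $\rho$, the same holds up to logarithmic factors under analogous conditions (Corollary 6). The second term is necessary even for randomized methods and even when $L=c$. In particular, geometric batch growth leaves a worst-case gap that decays only polylogarithmically in the work (Remark 2).

The best earlier bound we know in this model comes from Nesterov's smoothing [13]. It has a square root in place of the cube root in (2). Methods that see all $N$ gradients at once need $O(\sqrt\kappa\log\frac\Delta\epsilon)$ rounds [12, 8], but each round costs $N$ iterations. The results of [9, 2] count single-sample gradients, which is a different measure.

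The closest work concerns matrix games, where the losses are affine and $\mathcal P$ is the whole simplex. Karmarkar, O'Carroll and Sidford [6] solve these games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, which corresponds to our cube root. Kornowski and Shamir [7] prove a nearly matching deterministic lower bound. Wu and Fang [14] extend its exponent to randomized methods by a reduction from a Gaussian matrix problem.

We go beyond these results in three ways. The losses are nonlinear, so their Jacobian changes at every step, and yet the costs of curvature and of robustness only add. Both bounds hold for every divergence ball, however small. For $\chi^2$, they match with no logarithmic gap.

## 2. ALGORITHM AND ANALYSIS

Our algorithm combines momentum with extragradient steps [10] and the momentum damping of [3]. From [6] we take two ideas: learning a matrix while optimizing, and regularizing toward several earlier iterates. The new ingredient is that only the Jacobian at the starting point has to be learned. If the current Jacobian differs much from it, then the current linearization is slack at the starting point, and this slack pays for the difference.

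The algorithm runs in phases of $T$ steps, each of which replaces $\Delta$ by $\frac78\Delta$. It has two settings:

- *The $\chi^2$ setting:* $V(p,q)=\mathrm{KL}(p\|q)+N\|p-q\|^2$, $B=2\rho$ and $K=1$.
- *The general setting:* $V(p,q)=\mathrm{KL}(p\|q)$, $B=\max_{\mathcal P}\mathrm{KL}(p\|P_b)$, and $K$ is an integer with $2^{K-1}\ge T$.

In both, $V(p,P_b)\le B$ on $\mathcal P$. In the general setting $B\le\log N$, and $B\le\rho$ for the KL-divergence. Set $\lambda=cT/16$ and $\tau=T\Delta/(64KB)$. With $p_t=P_b$ for $t\le0$, and with the lag $k$ ranging over $1,2,4,\dots,2^{K-1}$, define

$$\Omega_t(p)=\sum_k k^{-1}V(p,p_{t-k}),\qquad \omega=\sum_kk^{-1}\in[1,2].$$

Suppose $q$ maximizes $\langle q,v\rangle-\tau\Omega_t(q)$ over $\mathcal P$. Then $q$ has positive entries, because $P_b\in\mathcal P$, and first-order optimality gives

$$\langle p-q,v\rangle\le\tau\big(\Omega_t(p)-\Omega_t(q)-\omega V(p,q)\big),\qquad p\in\mathcal P.\tag{3}$$

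The algorithm keeps an orthonormal set, initially empty, and an $N\times d$ matrix $H$, initially zero. When a vector $v$ joins the set, it computes $\frac{LT}G[l(\theta_0+\frac G{LT}v)-l(\theta_0)]$, subtracts the mean of the entries, and adds the result times $v^\top$ to $H$.

Let $H_t$ be this matrix at the start of step $t$, and let $\Pi_t$ be the projector onto the span of the set at that time. Put $u_n(\theta)=\nabla l_n(\theta)-\frac1N\sum_m\nabla l_m(\theta)$ and $u_n=u_n(\theta_0)$. Each computed entry is within $G/(2T)$ of $\langle u_n,v\rangle$, and at most $2T$ vectors will be added. Hence the rows of $H_t$ satisfy

$$\|H_{t,n}-\Pi_tu_n\|\le G/\sqrt T.\tag{4}$$

Start with $z_0=\theta_0$ and $a_0=T$. Step $t=1,\dots,T$ is as follows, where $a=a_{t-1}$.

1. Let $y_t=(a\theta_{t-1}+z_{t-1})/(a+1)$, let $J_t$ denote the Jacobian of $l$ at $y_t$, and let $\hat p_t=\arg\min_{\mathcal P}\Omega_t$. Obtain $\hat g_t=J_t^\top\hat p_t$ and $b_t=(a+1)l(y_t)-a\,l(\theta_{t-1})$.

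2. For $\gamma\in[0,1]$, consider the unique saddle point $(s,q)$ of
$$\min_{s\in\mathbb R^d}\max_{q\in\mathcal P}\ \gamma\big[\langle q,b_t\rangle+\langle\hat g_t,s\rangle+\langle q-\hat p_t,H_ts\rangle\big]+\tfrac\lambda2\|s\|^2-\tau\Omega_t(q).$$
Its *movement* $\frac\lambda2\|s\|^2+\tau V(q,\hat p_t)$ is continuous in $\gamma$ and vanishes at $\gamma=0$. Take $\gamma_t=1$ if the movement there is at most $8\Delta$. Otherwise choose $\gamma_t$ with movement exactly $8\Delta$, and call the step *damped*. Denote the chosen saddle point by $(s_t,q_t)$.

3. Let $\tilde y_t=y_t+s_t/(a+1)$. Obtain $g_t=J_t^\top q_t$ and $r_t=(a+1)l(\tilde y_t)-a\,l(\theta_{t-1})$. Set
$$z_t=z_{t-1}-\gamma_tg_t/\lambda,\qquad p_t=\arg\max_{p\in\mathcal P}\{\gamma_t\langle p,r_t\rangle-\tau\Omega_t(p)\},$$
$$a_t=a+\gamma_t,\qquad a_t\theta_t=(1-\gamma_t)a\,\theta_{t-1}+\gamma_t(a+1)\tilde y_t.$$

4. Add at most two vectors to the orthonormal set, so that its span contains $s_t$ and the residual
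$$e_t=g_t-\hat g_t-H_t^\top(q_t-\hat p_t)=(J_t-H_t)^\top(q_t-\hat p_t).$$

A phase uses at most $6T+1$ iterations and returns $\theta_T$. For the analysis, define

$$S_t=\tfrac\lambda2\|s_t\|^2+\tau\Omega_t(q_t)+\tau V(p_t,q_t),\qquad S=\sum_tS_t,$$

$$\beta_t^2=\sum_nq_{t,n}\|\nabla l_n(y_t)-\nabla l_n(\theta_0)\|^2,\qquad \alpha_{t,n}=\|(\Pi_{t+1}-\Pi_t)u_n\|.$$

Let $\sigma_t^2=\frac1N\sum_n\alpha_{t,n}^2$ in the $\chi^2$ setting, and $\sigma_t^2=\sum_nq_{t,n}\alpha_{t,n}^2$ in the general setting. Put $U_t=\beta_t+\sigma_t+G/\sqrt T$. By (3) with $v=0$, we have $\Omega_t(q_t)\ge V(q_t,\hat p_t)$. Thus $S_t$ is at least the movement of step $t$.

We first bound the error made by using $H_t$ in place of $J_t$.

**PROPOSITION 1.** *Let $p\in\mathcal P$, let $h^2$ be either $V(p,q_t)$ or $V(q_t,p)$, and let $v$ be a unit vector in the range of $\Pi_{t+1}$. Then*

$$|\langle p-q_t,(J_t-H_t)v\rangle|\le2hU_t+5Gh^2.$$

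*Proof.* Write $q=q_t$, and take square roots of vectors entrywise. The KL-divergence in either order dominates $\|\sqrt p-\sqrt q\|^2$. Since $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, every $x\in\mathbb R^N$ satisfies

$$|\langle p-q,x\rangle|\le2h\Big(\sum_nq_nx_n^2\Big)^{1/2}+h^2\|x\|_\infty.\tag{5}$$

Adding one vector to all rows of $J_t-H_t$ does not change the quantity to be bounded. Up to such a vector, row $n$ equals

$$F_n+(\Pi_tu_n-H_{t,n})+(I-\Pi_t)u_n,$$

where $F_n$ is $u_n(y_t)-u_n$ minus its $q$-weighted mean.

We have $\|F_n\|\le4G$ by (b). Also $\sum_nq_n\|F_n\|^2\le\beta_t^2$, because $F_n$ is also the $q$-centered version of $\nabla l_n(y_t)-\nabla l_n(\theta_0)$. By (5), the first term contributes at most $2h\beta_t+4Gh^2$.

The second term contributes at most $2hG/\sqrt T$, by (4) and $\|p-q\|_1\le2h$.

For the third term, $|\langle(I-\Pi_t)u_n,v\rangle|\le\alpha_{t,n}\le G$. It contributes at most $2h\sigma_t+Gh^2$ by (5) in the general setting, and at most $h\sigma_t$ by Cauchy–Schwarz in the $\chi^2$ setting. ∎

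Next we show that the terms $\sigma_t$ are small in total. The lags in $\Omega_t$ keep the weights from visiting too many data points.

**PROPOSITION 2.** *In both settings, $\sum_t\sigma_t^2\le G^2(2+18KS/\tau)$.*

*Proof.* Orthogonality gives $\sum_t\alpha_{t,n}^2\le G^2$, which settles the $\chi^2$ setting. In the general setting it gives $\sum_t\sigma_t^2\le G^2Y$, where $Y=\sum_n\max_tq_{t,n}$. We bound $Y$ by Rademacher–Menshov chaining.

Let $x_t=\sqrt{p_t}$. The triangle inequality through $\sqrt{q_t}$ yields

$$\sum_kk^{-1}\sum_{t=1}^T\|x_t-x_{t-k}\|^2\le\sum_t\big(2\Omega_t(q_t)+2\omega V(p_t,q_t)\big)\le4S/\tau.$$

For an offset $o$, let $Q_k^2$ be the sum of $\|x_t-x_{t-k}\|^2$ over $t\le T$ with $t\equiv o\pmod k$. Averaging over $o\in\{0,\dots,2^{K-1}-1\}$ shows that some offset has $\sum_kQ_k^2\le4S/\tau$.

Start from any $t\le T$. For $k=1,2,\dots,2^{K-2}$ in turn, subtract $k$ if this is needed to make the time congruent to $o$ modulo $2k$. Finally subtract $2^{K-1}\ge T$, which gives a nonpositive time. This writes $x_t-\sqrt{P_b}$ as a sum with at most one increment from each $Q_k$.

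Bound each coordinate of an increment by the root of the sum of squares of that coordinate over all increments in $Q_k$. Treat the differences $\sqrt{q_t}-x_t$ in the same way. Taking Euclidean norms over $n$ gives

$$\sqrt Y\le1+\sum_kQ_k+\Big(\sum_t\|\sqrt{q_t}-x_t\|^2\Big)^{1/2}\le1+3\sqrt{KS/\tau}.$$

Squaring completes the proof. ∎

**THEOREM 3.** *Assume (a)–(c) and $\epsilon\le\Delta/2$. For every $\phi$ and $\rho$, the algorithm finds $\theta$ with $R(\theta)-R^*\le\epsilon$ in*

$$O\Big(\sqrt{\kappa(1+KB)}\,\log\frac\Delta\epsilon+\Big(KB(1+K^2B)\frac{G^2}{c\,\epsilon}\Big)^{1/3}\Big)$$

*iterations, where $B=\max_{\mathcal P}\mathrm{KL}(p\|P_b)$ and $K=O(\log(2+\kappa+B+G^2/(c\epsilon)))$. For the $\chi^2$-divergence, the bound also holds with $K=1$ and $B=2\rho$. The implied constants are absolute.*

*Proof.* We show that a phase ends with gap at most $\frac78\Delta$ whenever

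$$T^2\ge C\kappa(1+KB),\qquad T^3\ge CKB(1+K^2B)\,\frac{G^2}{c\Delta},\tag{6}$$

for a large absolute constant $C$. Summing the least such $T$ over the phases then proves the theorem, because the second requirement grows geometrically. A value of $K$ of the stated order ensures $2^{K-1}\ge T$ in every phase.

*One step.* Vector inequalities below are entrywise. Convexity and smoothness give

$$a_tl(\theta_t)-a_{t-1}l(\theta_{t-1})\le\gamma_tr_t,\qquad r_t=b_t+J_ts_t+w_t,\qquad 0\le w_t\le\tfrac L{2T}\|s_t\|^2.\tag{7}$$

Since $a_{t-1}(y_t-\theta_{t-1})=z_{t-1}-y_t$, convexity also gives $b_t\le l(y_t)+J_t(z_{t-1}-y_t)$. Recall that a convex function with $L$-Lipschitz gradient satisfies

$$l_n(\theta)\ge l_n(y)+\langle\nabla l_n(y),\theta-y\rangle+\tfrac1{2L}\|\nabla l_n(\theta)-\nabla l_n(y)\|^2.$$

Apply this with $y=y_t$, once at $\theta_0$ and once at the minimizer $\theta^*$ of $R$, and average. With $\bar\theta=(\theta_0+\theta^*)/2$, we obtain

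$$\langle q_t,b_t+J_t(\bar\theta-z_{t-1})\rangle\le R^*+\frac\Delta2-\frac{\beta_t^2}{4L}.\tag{8}$$

Optimality of $s_t$ gives $\lambda s_t=-\gamma_t(g_t-e_t)$, so $z_t=z_{t-1}+s_t-\gamma_te_t/\lambda$. Expanding squares,

$$\gamma_t\langle g_t,z_{t-1}+s_t-\bar\theta\rangle=\frac\lambda2\big(\|z_{t-1}-\bar\theta\|^2-\|z_t-\bar\theta\|^2-\|s_t\|^2\big)+\frac{\gamma_t^2\|e_t\|^2}{2\lambda}.\tag{9}$$

Fix $p\in\mathcal P$. Apply (3) to the maximizer $p_t$, with $v=\gamma_tr_t$ and comparison point $p$. Apply it also to the maximizer $q_t$, with $v=\gamma_t(b_t+H_ts_t)$ and comparison point $p_t$. The sum is

$$\begin{aligned}\gamma_t\langle p-q_t,r_t\rangle\le{}&\tau\big(\Omega_t(p)-\omega V(p,p_t)-\Omega_t(q_t)-\omega V(p_t,q_t)\big)\\&+\gamma_t\langle p_t-q_t,(J_t-H_t)s_t+w_t\rangle.\end{aligned}\tag{10}$$

*Summation.* The sum of $\gamma_t$ times (8), (9), (10) and $\gamma_t\langle q_t,w_t\rangle$ is an upper bound on $\gamma_t\langle p,r_t\rangle$. We sum this bound over $t$, using the following facts:

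- The distances to $\bar\theta$ telescope. Strong convexity gives $\frac\lambda2\|z_0-\bar\theta\|^2\le\lambda\Delta/(4c)=T\Delta/64$.
- The divergences telescope separately for each lag, so $\tau\sum_t(\Omega_t(p)-\omega V(p,p_t))\le\tau KB=T\Delta/64$.

Let $p$ be a worst-case distribution at $\theta_T$, and put $\Gamma=\sum_t\gamma_t$. By (7),

$$(T+\Gamma)(R(\theta_T)-R^*)\le\Big(T+\frac\Gamma2+\frac T{32}\Big)\Delta-S-\sum_t\frac{\gamma_t\beta_t^2}{4L}+\sum_tE_t,\tag{11}$$

where

$$E_t=\frac{\gamma_t^2\|e_t\|^2}{2\lambda}+\gamma_t\langle p_t-q_t,(J_t-H_t)s_t\rangle+\frac L{2T}\|s_t\|^2.$$

*The errors.* Put

$$\eta=\frac{8\Delta}{\lambda\tau}=\frac{2^{13}KB}{cT^2},\qquad\zeta=\frac{\eta G^2}\tau=\frac{2^{19}K^2B^2G^2}{c\Delta T^3}.$$

Let $h_1^2=V(q_t,\hat p_t)$ and $h_2^2=V(p_t,q_t)$. The movement bound gives $h_1^2\le8\Delta/\tau$ and $\|s_t\|^2\le16\Delta/\lambda$.

Apply Proposition 1 with $p=\hat p_t$ in the direction of $e_t$. It gives $\|e_t\|\le2h_1U_t+5Gh_1^2$, and hence

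$$\frac{\gamma_t^2\|e_t\|^2}{2\lambda}\le4\eta\gamma_tU_t^2+25\zeta\,\tau h_1^2.$$

Apply it next with $p=p_t$ in the direction of $s_t$. With Young's inequality, this gives

$$\gamma_t\langle p_t-q_t,(J_t-H_t)s_t\rangle\le16\eta\gamma_tU_t^2+\big(\tfrac18+5\sqrt{2\zeta}\big)\tau h_2^2.$$

The last term of $E_t$ equals $(16\kappa/T^2)\frac\lambda2\|s_t\|^2$. For large $C$, these three bounds and (6) give $E_t\le20\eta\gamma_tU_t^2+S_t/4$.

Now use $U_t^2\le3(\beta_t^2+\sigma_t^2+G^2/T)$ and Proposition 2 to get

$$\sum_tE_t\le60\eta\sum_t\gamma_t\beta_t^2+180\eta G^2+\big(1080K\zeta+\tfrac14\big)S.$$

For large $C$, (6) ensures $60\eta\le1/(4L)$, $180\eta G^2\le T\Delta/32$ and $1080K\zeta\le\frac14$. Thus (11) becomes

$$(T+\Gamma)(R(\theta_T)-R^*)+\frac S2\le\Big(\frac{17}{16}T+\frac\Gamma2\Big)\Delta.$$

*Conclusion.* As $\Gamma\le T$, this gives $S\le4T\Delta$. Each damped step has $S_t\ge8\Delta$, so at most half of the steps are damped, and $\Gamma\ge T/2$. The ratio $(\frac{17}{16}T+\frac\Gamma2)/(T+\Gamma)$ decreases in $\Gamma$ and equals $\frac78$ at $\Gamma=T/2$. ∎

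**REMARK 1.** *The proof in the general setting uses only that $\mathcal P$ is closed, convex and contains $P_b$. Theorem 3 therefore also covers conditional value-at-risk and the maximum of smooth losses.*

## 3. LOWER BOUND RESULTS

We now show that the cube root cannot be improved. In our hard instances, the robust optimum is the point at which all losses tie, and finding it amounts to solving a Gaussian linear system. We analyze that system by the hidden random matrix method, as in [1] and in the spirit of [14].

**PROPOSITION 4.** *Let $t\ge1$ and $d=4t+8$. Let $A$ be a $d\times d$ matrix of independent standard normal entries, and let $b$ be the first coordinate vector. If $\hat x$ is computed from $2t$ adaptively chosen products $Av$ or $A^\top w$, then $\mathbb E\|\hat x-A^{-1}b\|^{-2}\le16$.*

*Proof.* Condition on the internal randomness of the algorithm. We reveal extra information so as to maintain subspaces $\mathcal U,\mathcal V$ of a common dimension $m$ and a known vector $r\in\mathcal U$, with two properties:

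- The matrix $A$ is known except for its block $Z:\mathcal V\to\mathcal U$, which is conditionally standard normal.
- The projection $x$ of $A^{-1}b$ onto $\mathcal V$ satisfies $Zx=r$.

Initially $\mathcal U=\mathcal V=\mathbb R^d$ and $r=b$. Each query reduces to one product of $Z$ or $Z^\top$ with a unit vector, chosen arbitrarily if the answer is already known.

For a query $Zv$, write $Zv=\alpha w$ with $\|w\|=1$, and also reveal $Z^\top w$. For a query $Z^\top w$, write $Z^\top w=\alpha v$ with $\|v\|=1$, and also reveal $Zv$. In both cases, replace $\mathcal U$ and $\mathcal V$ by the orthogonal complements of $w$ and $v$ within them. In bases that begin with $w$ and $v$, the two cases give respectively

$$Z=\begin{pmatrix}\alpha&*\\0&Z'\end{pmatrix},\qquad Z=\begin{pmatrix}\alpha&0\\g&Z'\end{pmatrix},$$

where $Z'$ is again conditionally standard normal. Write $r=(r_1,r_\perp)$. The new vector is $r'=r_\perp$ in the first case and $r'=r_\perp-r_1g/\alpha$ in the second.

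We claim that, conditionally on the past,

$$\mathbb E\|r'\|^{-2}\le\frac m{m-4}\|r\|^{-2}.\tag{12}$$

Normalize $\|r\|=1$. Let $X_m$ denote a coordinate of a uniform unit vector in $\mathbb R^m$. Its square is beta distributed, which gives $\mathbb E(1-X_m^2)^{-1}=\frac{m-2}{m-3}$. In the first case $w$ is uniform, so (12) follows.

In the second case, $\alpha^2$ is chi-squared with $m$ degrees of freedom, and $g$ is an independent standard normal vector in $\mathbb R^{m-1}$. Condition on $\alpha$ and $\|g\|$, and let $f=\|r_\perp\|$ and $f'=|r_1|\|g\|/\alpha$. Then $\|r'\|^2$ is distributed as $f^2+f'^2+2ff'X_{m-1}$. Averaging over the sign of $X_{m-1}$ and using $2ff'\le f^2+f'^2$ gives

$$\mathbb E\big[\|r'\|^{-2}\,\big|\,\alpha,\|g\|\big]\le\frac1{f^2+f'^2}\,\mathbb E\frac1{1-X_{m-1}^2}=\frac1{f^2+f'^2}\cdot\frac{m-3}{m-4}.$$

By convexity, $(f^2+f'^2)^{-1}\le1-r_1^2+r_1^2\alpha^2/\|g\|^2$. The mean of the right side is at most $m/(m-3)$, which proves (12).

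Treat $A\hat x$ as one last query. After it, $\hat x$ is orthogonal to $\mathcal V$, so $\|\hat x-A^{-1}b\|\ge\|Z^{-1}r\|$. By rotation invariance, $\|r\|/\|Z^{-1}r\|$ is distributed as the distance from one row of $Z$ to the span of the others. Its mean square is therefore $1$. Hence

$$\mathbb E\|\hat x-A^{-1}b\|^{-2}\le\prod_{m=2t+8}^{4t+8}\frac m{m-4}=\prod_{i=0}^3\frac{4t+8-i}{2t+7-i}\le16.\qquad∎$$

**THEOREM 5.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Fix $\phi,\rho,c,G$, an integer $t\ge1$, any $N\ge8t+16$, and $\delta\in(0,\frac12]$ with $\phi(1\pm\delta)\le\rho$. For every randomized method that uses at most $t$ iterations, there is an instance of dimension $4t+8$ satisfying (a)–(c), with $L=c$ and $\Delta=2G^2/c$, on which the output $\hat\theta$ satisfies*

$$R(\hat\theta)-R^*\ge\frac{c_0\,\delta^2G^2}{c\,t^3\log(t+1)}$$

*with probability at least $3/4$. For the $\chi^2$- and KL-divergences with $\rho\le1$, the same holds with lower bound $c_0\rho G^2/(c\,t^3)$ and with $\Delta=\rho G^2/c$.*

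*Proof.* Take $d,A,b$ from Proposition 4, and let $\theta_0=0$. Put $k=\lfloor N/(2d)\rfloor\ge N/(4d)$ and $\sigma=G/(2\sqrt d)$, and let $s>0$ be a scale chosen below. For each $j\le d$ and each sign, give a group of $k$ data points the loss

$$\tfrac c2\|\theta\|^2\pm\sigma(A\theta-sb)_j.$$

Give any remaining points the loss $\frac c2\|\theta\|^2$. Assumption (a) holds with $L=c$, and the mean loss is $\frac c2\|\theta\|^2$. One iteration can be simulated by one product with $A$ and one with $A^\top$.

*A good event.* Let $y=(AA^\top)^{-1}b$. For an absolute constant $C_1$, with probability at least $7/8$, all rows of $A$ have norm at most $2\sqrt d$ and

$$\|y\|\le C_1\sqrt d,\qquad\|y\|_\infty\le C_1\sqrt{\log d}.\tag{13}$$

Indeed, the row bound fails with probability at most $de^{-0.8d}<0.001$. The entry $y_1=\|A^{-1}b\|^2$ is the reciprocal of a squared standard normal variable. Also $\|y\|\le\|A^{-1}\|\sqrt{y_1}$, and $\mathbb P(\|A^{-1}\|>x\sqrt d)=O(1/x)$ by [4]. Finally, the law of $(y_2,\dots,y_d)$ is rotation invariant, so its largest entry is $O(\|y\|\sqrt{\log d/d})$ with high probability.

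On this event, (b) holds. If $p$ is a worst-case distribution at $0$, strong convexity gives

$$R(0)-R^*\le\frac1{2c}\Big\|\sum_np_n\nabla l_n(0)\Big\|^2\le\frac{G^2}{2c}\|p-P_b\|_1^2.$$

This is at most $2G^2/c$ in general. By Pinsker's inequality, it is at most $\rho G^2/c$ for $\chi^2$ and KL. So (c) holds.

*Feasible weights.* For $v\in\mathbb R^d$, let $w_n=\max\{\pm v_j,0\}$ on the group $(j,\pm)$, and let $w_n=0$ elsewhere. Let $\bar w$ be the mean of the $w_n$, and put $p_n(v)=(1+w_n-\bar w)/N$. Then

$$\langle p(v),l(\theta)\rangle=\frac c2\|\theta\|^2+\frac{k\sigma}N\langle v,A\theta-sb\rangle.\tag{14}$$

If $\|v\|_\infty\le\delta$, then $|Np_n(v)-1|\le\delta$, so $p(v)\in\mathcal P$ by convexity of $\phi$.

For $\chi^2$ and KL with $\rho\le1$, it is enough that $\|v\|^2\le\rho d$. In that case $\frac1N\sum_nw_n^2\le\rho/2$, which gives $\bar w<1$ and a $\chi^2$-divergence of at most $\rho/2$. The KL-divergence is no larger.

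*The optimum.* Let $\theta^\circ=sA^{-1}b$ and $v^\circ=-\frac{cNs}{k\sigma}y$, and note that $N/(k\sigma)\le8d^{3/2}/G$. Choose

$$s=\frac{\delta G}{8C_1c\,d^{3/2}\sqrt{\log d}}\quad\text{in general},\qquad s=\frac{\sqrt\rho\,G}{8C_1c\,d^{3/2}}\quad\text{for }\chi^2\text{ and KL}.$$

By (13), $p(v^\circ)\in\mathcal P$. For $v=v^\circ$, the quadratic (14) is a lower bound on $R$ that is minimized at $\theta^\circ$. All losses are equal at $\theta^\circ$, so this bound is tight there. Consequently $R^*=R(\theta^\circ)$ and

$$R(\theta)-R^*\ge\tfrac c2\|\theta-\theta^\circ\|^2\qquad\text{for all }\theta.$$

Apply Proposition 4 to $\hat\theta/s$. Markov's inequality gives $\|\hat\theta-\theta^\circ\|\ge s/16$ with probability at least $15/16$. With probability above $3/4$, therefore, the good event holds and the gap is at least $cs^2/512$. By averaging, some fixed matrix in the good event gives this gap with probability at least $3/4$. Substituting $s$ and using $d\le12t$ completes the proof. ∎

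The first term of (2) is classical. For $\kappa\ge2$ and $\epsilon\le\Delta/2$, deterministic first-order methods need $\Omega(\sqrt\kappa\log\frac\Delta\epsilon)$ queries to minimize a single function satisfying (a) and (c) in high enough dimension [11, Section 7.2]. Taking all losses equal to that function transfers the bound to (1). Combining it with Theorems 3 and 5 gives the result announced in the introduction.

**COROLLARY 6.** *Let $\kappa\ge2$ and $\epsilon\le\Delta/2$. Consider the least number of iterations with which a deterministic method can guarantee gap $\epsilon$ under (a)–(c) in every dimension.*

*(i) For $\chi^2$ with $\rho\le1$, $\Delta\ge\rho G^2/c$ and $N\ge8(\rho G^2/(c\epsilon))^{1/3}+16$, this number is given by (2), with absolute constants.*

*(ii) For every $\phi$ and $\rho$, if $\Delta\ge2G^2/c$ and $N\ge8(G^2/(c\epsilon))^{1/3}+16$, this number is $\sqrt\kappa\log\frac\Delta\epsilon+(G^2/(c\epsilon))^{1/3}$, up to constants depending on $\phi$ and $\rho$ and factors polylogarithmic in $N$, $\kappa$ and $2+G^2/(c\epsilon)$.*

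**REMARK 2.** *Let $W_t$ be the number of samples processed in the first $t$ iterations. If the batch size grows by a fixed factor $1/\nu>1$, as in [5], then $t=O(\log W_t)$, and the batch reaches the full data set after $O(\log N)$ iterations. For large $N$, Theorem 5 applies throughout this period. For $\chi^2$ and KL with $\rho\le1$, the worst-case gap is then*

$$\Omega\Big(\frac{\rho G^2}{c\,\log^3W_t}\Big),$$

*whatever the step sizes and batch radii. More generally, while $t\le N/8-2$, a worst-case gap of order $W_t^{-a}$ with $a>0$ requires $t=\Omega(W_t^{a/3})$. Thus the average batch size can grow at most polynomially in $t$.*

The hard instance depends on $t$. Our results therefore exclude a linear rate whose constants depend only on $c,L,G,\Delta,\phi$ and $\rho$. They do not address rates whose constants depend on other features of a fixed data set, such as the constant in the variance hypothesis of [5]. We leave open the logarithmic factors in Corollary 6(ii), and the exact complexity when $N$ is below the stated thresholds.
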